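# Separable Underestimators Match or Beat the Convex Envelope on Average for Multilinear and Random Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract** Separable underestimators are easy to minimize over a box, even with integer variables, but they have been expected to be weaker than convex ones. We compare the two classes by their average gap over the box. For every multilinear polynomial, an explicit formula turns any convex underestimator into a separable one with the same average gap. If their degree is unrestricted, separable underestimators are strictly better than the convex envelope, unless the polynomial is submodular after switching variables.

We then consider complete polynomials of fixed degree $d\ge2$ with independent, identically distributed, centered sub-Gaussian coefficients. With probability tending to one as the dimension grows, a separable polynomial of degree at most $2\lceil d/2\rceil$ beats the convex envelope, by a factor of order $d$.

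Finally, we enclose the graph of an arbitrary polynomial between two separable functions. The volume needed is at most that of the convex hull of the graph for all quadratics, but not for all cubics. For degree $d$, the worst ratio of the two volumes over all dimensions is of order $d^2$.

**Keywords** Polynomial Optimization · Separable Underestimators · Convex Envelopes · Submodularity

## 1 Introduction

Most global optimization algorithms replace a non-convex function by a convex underestimator. The largest such underestimator is the convex envelope, which therefore limits the strength of every linear or semidefinite relaxation. For multilinear and, more generally, edge-concave functions on a box, the envelope is polyhedral [16, 18]. It is known explicitly in special cases, notably for submodular functions [14, 22], but evaluating it is NP-hard in general. Much work has gone into measuring how far tractable relaxations fall short of it, either pointwise [4, 15] or by volume [20].

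Buchheim and D'Ambrosio [6] proposed to use *separable* underestimators $g(x)=\sum_i g_i(x_i)$ instead. For a polynomial $f$ of degree $d$, they call $g$ optimal if it solves

$$\begin{array}{rl}\max&\int_{[l,u]}g(x)\,\mathrm dx\\ \text{s.t.}&g(x)\le f(x)\quad\forall x\in[l,u]\\ &g\text{ separable polynomial of degree at most }\bar d:=2\lceil d/2\rceil .\end{array}\tag{P}$$

Lasserre and Thanh [11] use the same criterion for convex underestimators. In [6], Problem (P) is solved for all monomials of degree at most four on symmetric boxes, which leads to an effective branch-and-bound algorithm. The authors expect convex underestimators to be tighter in general, and regard separability as a trade of quality for tractability. More recently, Zha et al. [24] observed numerically that separable estimators can be tighter than McCormick relaxations. We are not aware of any general comparison with the convex envelope itself.

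In this paper, we give such a comparison under the criterion of (P). For two large classes of polynomials, it goes against this expectation.

The first class consists of all multilinear polynomials. Here every convex underestimator can be converted into a separable one with the same integral. If the degree bound in (P) is dropped, the separable optimum is thus never worse than the convex envelope. We show that the two tie exactly for the polynomials that are submodular after switching variables.

The second class consists of random complete polynomials of any fixed degree $d\ge2$ in many variables, including the model of the complete instances in [6]. Here Problem (P) itself, with its degree bound, beats the convex envelope with high probability. For quartics, the gap of the envelope is asymptotically at least $1.88$ times as large.

No such result can hold for all polynomials, since a convex polynomial is its own envelope. For the worst case, we therefore estimate $f$ from both sides and compare with the convex hull of its graph. We show that nothing is lost in degree two, and we determine the order of the worst loss in degree $d$.

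Our results concern underestimators of the whole polynomial, rather than monomial-wise sums. They compare average gaps and make no claim about minima, where the convex envelope is always exact.

Section 2 treats multilinear polynomials and Section 3 treats two-sided enclosures. Random instances are analyzed in Section 4, and Section 5 concludes.

## 2 Separable Underestimators for Multilinear Polynomials

After shifting and scaling, we may work on $B:=[-1,1]^n$. We write $\langle h\rangle:=2^{-n}\int_Bh\,\mathrm dx$. Throughout, $X$ is a uniformly distributed point of $B$, $e$ is the all-ones vector, and $\operatorname{sgn}$ is applied componentwise.

### 2.1 Average Gaps and Duality

Let $f$ be continuous on $B$. Its convex envelope $\operatorname{vex}f$ is the supremum of its affine underestimators. Equivalently, $\operatorname{vex}f(x)$ is the minimum of $\mathbb Ef(Y)$ over all random points $Y\in B$ with mean $x$. We define

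$$\operatorname{gap}_{\rm vex}(f):=\langle f-\operatorname{vex}f\rangle,\qquad \operatorname{gap}_{\rm sep}(f):=\inf_g\,\langle f-g\rangle,$$

where $g$ ranges over all continuous separable underestimators of $f$ on $B$. By the Weierstrass theorem, separable polynomials of unrestricted degree give the same infimum. The infimum over the feasible set of (P) is denoted by $\operatorname{gap}_{\rm P}(f)$.

A *coupling* is a random vector $U$ whose components are uniform on $[-1,1]$, with arbitrary dependence. Multi-marginal Kantorovich duality [8] states that

$$\operatorname{gap}_{\rm sep}(f)=\langle f\rangle-\min_{U\text{ coupling}}\mathbb Ef(U),\tag{1}$$

and that the minimum is attained. This is the dual problem of [6] without a degree bound.

### 2.2 From Convex to Separable Underestimators

A function is *edge-concave* if it is concave in each variable when the others are fixed. Multilinear polynomials have this property.

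**Theorem 1** *Let $f$ be continuous and edge-concave on $B$, and let $\varphi\le f$ be continuous and convex. Let $\varphi_i(t)$ be the average of $\varphi$ over the slice $\{x\in B: x_i=t\}$. Then*

$$g(x):=(n+1)\langle\varphi\rangle-\sum_{i=1}^n\varphi_i(-x_i)\tag{2}$$

*satisfies $g\le f$ on $B$ and $\langle g\rangle=\langle\varphi\rangle$. In particular, $\operatorname{gap}_{\rm sep}(f)\le\operatorname{gap}_{\rm vex}(f)$.*

*Proof* Each $\varphi_i$ has average $\langle\varphi\rangle$, so that $\langle g\rangle=\langle\varphi\rangle$.

Fix $x\in B$ and consider the random vertex $Y:=\operatorname{sgn}(X+x)$. Its components are independent and $\mathbb EY=x$. Applying Jensen's inequality to one variable at a time, we obtain $f(x)\ge\mathbb Ef(Y)$. Since $\varphi$ is differentiable almost everywhere, convexity gives

$$f(x)\ \ge\ \mathbb E\varphi(Y)\ \ge\ \langle\varphi\rangle+\sum_{i=1}^n\mathbb E\big[\partial_i\varphi(X)\,(\operatorname{sgn}(X_i+x_i)-X_i)\big].$$

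A continuous convex function $\psi$ on $[-1,1]$ is absolutely continuous, with $\int|\psi'|\le4\max|\psi|$. Integration by parts yields

$$\frac12\int_{-1}^1\psi'(t)\big(\operatorname{sgn}(t+x_i)-t\big)\,\mathrm dt=\frac12\int_{-1}^1\psi(t)\,\mathrm dt-\psi(-x_i).$$

We apply this to $\varphi$ along each line in direction $i$ and average over the other variables. The $i$-th expectation above thus exists and equals $\langle\varphi\rangle-\varphi_i(-x_i)$. Hence $f(x)\ge g(x)$. □

For example, let $f=x_1x_2$ and let $\varphi=|x_1+x_2|-1$ be the McCormick envelope. Then $\varphi_i(t)=\frac12(t^2-1)$ and $\langle\varphi\rangle=-\frac13$. Formula (2) returns $-\frac12(x_1^2+x_2^2)$, the optimal underestimator found in [6].

Since (2) only involves averages, it can be approximated by sampling. This applies to any convex relaxation that can be evaluated efficiently.

**Corollary 1** *In the situation of Theorem 1, let $|\varphi|\le R$ and $\varepsilon,\delta>0$. A randomized algorithm computes a piecewise linear separable function $\tilde g$ such that, with probability at least $1-\delta$,*

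$$\tilde g\le f\text{ on }B\qquad\text{and}\qquad\langle\tilde g\rangle\ge\langle\varphi\rangle-\varepsilon.$$

*The number of arithmetic operations and evaluations of $\varphi$ is polynomial in $n$, $R/\varepsilon$, and $\log(1/\delta)$.*

*Proof* Let $N:=\lceil8nR/\varepsilon\rceil$ and $\eta:=\varepsilon/(8n+4)$. Each $\varphi_i$ is convex with total variation at most $4R$. Its linear interpolant at $N+1$ equidistant nodes therefore lies above $\varphi_i$, by at most $4R/N$ on average.

By Hoeffding's inequality, polynomially many samples determine $\langle\varphi\rangle$ and all node values up to an error $\eta$, with probability at least $1-\delta$. Insert the estimated average and interpolants into (2) and subtract $(2n+1)\eta$. The result satisfies $\tilde g\le g$ and $\langle g-\tilde g\rangle\le4nR/N+2(2n+1)\eta\le\varepsilon$. □

### 2.3 The Case of Equality

We call a multilinear polynomial $f$ *submodular after switching* if there is some $s\in\{-1,1\}^n$ such that $s_is_j\,\partial_i\partial_jf\le0$ on $B$ for all $i\ne j$. For submodular functions, the solution of (1) is classical [2, 13]. These turn out to be the only multilinear polynomials for which the convex envelope is as good as the separable optimum.

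**Theorem 2** *Let $f$ be multilinear. If $f$ is submodular after switching, then*

$$\operatorname{gap}_{\rm P}(f)=\operatorname{gap}_{\rm sep}(f)=\operatorname{gap}_{\rm vex}(f).$$

*Otherwise, $\operatorname{gap}_{\rm sep}(f)<\operatorname{gap}_{\rm vex}(f)$.*

*Proof* Let $\varphi:=\operatorname{vex}f$. By [18], $\varphi(x)$ is the minimum of $\mathbb Ef(Y)$ over random *vertices* $Y$ with mean $x$. In particular, $\varphi$ is the maximum of finitely many affine functions $\ell_k$.

First let $f$ be submodular after switching. We may assume $s=e$. By Lovász [14], we have $\varphi(x)=\mathbb Ef(\operatorname{sgn}(x+Te))$, where $T$ is uniform on $[-1,1]$. Averaging over $x$ gives $\langle\varphi\rangle=\mathbb Ef(Te)$. As $Te$ is a coupling, (1) and Theorem 1 imply $\operatorname{gap}_{\rm sep}(f)=\operatorname{gap}_{\rm vex}(f)$. Averaging over all variables but the $i$-th shows that, up to a constant,

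$$\varphi_i(t)=\frac12\int_{-1}^1\operatorname{sgn}(t+\tau)\,\partial_if(\tau e)\,\mathrm d\tau .$$

This is a polynomial of degree at most $d$, so that (2) is feasible for (P).

Conversely, assume $\operatorname{gap}_{\rm sep}(f)=\operatorname{gap}_{\rm vex}(f)$. By (1), there is a coupling $U$ with $\mathbb Ef(U)=\langle\varphi\rangle$. Choose $X$ independent of $U$ and set $Y:=\operatorname{sgn}(X+U)$. Let $k(x)$ be the first index with $\ell_{k(x)}(x)=\varphi(x)$. Conditioning on $U$ gives $\mathbb Ef(Y)=\mathbb Ef(U)$. Conditioning on $X$ gives $\mathbb E\ell_{k(X)}(Y)=\langle\varphi\rangle$, since $\mathbb E[Y\mid X]=X$. As all $\ell_k$ underestimate $f$, it follows that

$$f(Y)=\ell_{k(X)}(Y)\quad\text{almost surely.}$$

For each vertex $b$, consider the closed set

$$N(b):=\{x\in B:\ \ell_k(x)=\varphi(x)\text{ and }\ell_k(b)=f(b)\text{ for some }k\}.$$

We have shown that $X\in N(Y)$ almost surely. By Fubini's theorem, there is a point $u$ with $0<|u_i|<1$ for all $i$ such that $x\in N(\operatorname{sgn}(x+u))$ for almost all $x$. Hence every $N(b)$ contains the closed box with opposite corners $b$ and $-u$. After switching variables, we may assume $u>0$.

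Now consider any two-dimensional face of $B$, with free variables $x_i,x_j$ and vertices $b^{++},b^{+-},b^{-+},b^{--}$. Let $z$ be the point of this face with $z_i=-u_i$ and $z_j=-u_j$. Then $z\in N(b^{++})$, so that some affine $\ell\le f$ satisfies $\ell(z)=\varphi(z)$ and $\ell(b^{++})=f(b^{++})$.

Write $z$ as a convex combination of the four vertices that attains $\varphi(z)$. The function $\ell$ agrees with $f$ at every vertex of positive weight. As $z_i+z_j<0$, this includes $b^{--}$. Thus

$$f(b^{++})+f(b^{--})=\ell(b^{+-})+\ell(b^{-+})\le f(b^{+-})+f(b^{-+}),$$

which means that $\partial_i\partial_jf\le0$ on this face. Since $\partial_i\partial_jf$ is multilinear and the face was arbitrary, the inequality holds on all of $B$. □

For homogeneous polynomials, the advantage is at most linear in the degree.

**Lemma 1** *Let $f$ be multilinear and homogeneous of degree $d\ge2$. Then $\operatorname{gap}_{\rm vex}(f)\le(d+1)\operatorname{gap}_{\rm sep}(f)$.*

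*Proof* We have $\langle f\rangle=0$, so that $\operatorname{gap}_{\rm vex}(f)\le-\operatorname{vex}f(0)$ by Jensen's inequality. Let $Y$ be a random vertex with mean zero and $\mathbb Ef(Y)=\operatorname{vex}f(0)$. If $T$ is uniform on $[0,1]$ and independent of $Y$, then $TY$ is a coupling with $\mathbb Ef(TY)=\operatorname{vex}f(0)/(d+1)$. The result follows from (1). □

The factor is asymptotically sharp. By [1], the envelope of $x_1\cdots x_d$ is the maximum of $-1$ and the functions $b^\top x-d+1$, where $b$ ranges over the vertices with $\prod_ib_i=1$. It exceeds $-1$ on $2^{d-1}$ simplices of relative volume $1/d!$, by $2/(d+1)$ on average. Its gap is thus $1-2^d/(d+1)!$, whereas the separable underestimator $-\frac1d\sum_i|x_i|^d$ has gap $1/(d+1)$.

## 3 Separable Enclosures for Arbitrary Polynomials

We now estimate $f$ from both sides, as is necessary for an equation $y=f(x)$. Define

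$$\operatorname{vol}_{\rm sep}(f):=\operatorname{gap}_{\rm sep}(f)+\operatorname{gap}_{\rm sep}(-f),\qquad\operatorname{vol}_{\rm conv}(f):=\operatorname{gap}_{\rm vex}(f)+\operatorname{gap}_{\rm vex}(-f).$$

Up to the factor $2^n$, these are the least volume between a separable under- and overestimator and the volume of the convex hull of the graph. We write $\operatorname{cav}f:=-\operatorname{vex}(-f)$.

### 3.1 Quadratic Polynomials

**Theorem 3** *Let $f=h+s$, where $h$ is multilinear and $s$ is continuous and separable. Then $\operatorname{vol}_{\rm sep}(f)\le\operatorname{vol}_{\rm conv}(f)$. This applies to every quadratic $f(x)=x^\top Qx+c^\top x+c_0$, and in this case*

$$\operatorname{gap}_{\rm sep}(f)\le\operatorname{gap}_{\rm vex}(f)+\tfrac23\operatorname{tr}Q .\tag{3}$$

*Proof* Let $\hat s$ be the affine function that agrees with $s$ at all vertices. The convex function $\operatorname{vex}f-\hat s$ is at most $h$ at the vertices, and hence at most $\operatorname{vex}h$ on $B$. By Theorem 1,

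$$\operatorname{gap}_{\rm sep}(f)=\operatorname{gap}_{\rm sep}(h)\le\operatorname{gap}_{\rm vex}(h)\le\operatorname{gap}_{\rm vex}(f)+\langle\hat s-s\rangle .$$

The last term cancels when we add the same inequality for $-f$. For quadratics, it equals $\frac23\operatorname{tr}Q$. □

For concave quadratics, computing $\operatorname{vex}f(0)$ contains the maximum cut problem. Nevertheless, a single semidefinite program comes within $5\,\%$ of the gap of the envelope. The proof combines (3) with Nesterov's arcsine argument [17].

**Corollary 2** *Let $f(x)=-x^\top Ax$ with $A\succeq0$, and let $\lambda$ minimize $e^\top\lambda$ subject to $\operatorname{Diag}(\lambda)\succeq A$. Then $g(x):=-\sum_i\lambda_ix_i^2$ underestimates $f$, and $\langle f-g\rangle\le\frac\pi3\operatorname{gap}_{\rm vex}(f)$.*

*Proof* Validity is clear, and $\langle f-g\rangle\le e^\top\lambda/3$. By semidefinite duality, $e^\top\lambda=\operatorname{tr}(AR)$ for some correlation matrix $R$. Let $G$ be a centered normal vector with covariance $R$, and let $U_i:=2\Phi(G_i)-1$, where $\Phi$ is the standard normal distribution function. Then $U$ is a coupling with $\mathbb EU_iU_j=\frac2\pi\arcsin(R_{ij}/2)$; see [10].

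The arcsine has non-negative Taylor coefficients, so that $\mathbb EUU^\top\succeq R/\pi$ by the Schur product theorem. Hence (1) gives $\operatorname{gap}_{\rm sep}(f)\ge e^\top\lambda/\pi-\frac13\operatorname{tr}A$, and (3) gives $\operatorname{gap}_{\rm vex}(f)\ge e^\top\lambda/\pi$. □

### 3.2 Polynomials of Arbitrary Degree

Let $C_d$ be the smallest constant such that $\operatorname{vol}_{\rm sep}(f)\le C_d\operatorname{vol}_{\rm conv}(f)$ for all $n$ and all polynomials $f$ of degree at most $d$. Theorem 3 and the example $x_1x_2$ show that $C_2=1$.

**Theorem 4** *We have $C_d\le16d^2$ for all $d$, and this bound is already achieved by affine estimators. Moreover, $C_3>1$, and $C_d\ge d^2/300$ for $d\ge4$.*

*Proof* *Upper bound.* Subtracting a best uniform affine approximation from $f$, we may assume that this approximation is zero and that $M:=\max_B|f|>0$. By the Hahn–Banach theorem, some non-zero signed measure annihilates all affine functions, is supported on $\{|f|=M\}$, and has the sign of $f$ there. Normalizing its positive and negative parts gives random points $Z^+,Z^-\in B$ with the same mean and $f(Z^\pm)=\pm M$.

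Let $\varepsilon:=1/(8d^2)$. For $x\in B$, obtain $Y^\pm(x)$ from $x$ by replacing $x_i$ by $Z_i^\pm$ whenever $|x_i|\le1-2\varepsilon$. Both random points have the same mean $y$, and $(x-\varepsilon y)/(1-\varepsilon)\in B$. Since $w:=\operatorname{cav}f-\operatorname{vex}f$ is concave and non-negative,

$$w(x)\ge\varepsilon\,w(y)\ge\varepsilon\big(\mathbb Ef(Y^+(x))-\mathbb Ef(Y^-(x))\big).$$

The point $Y^\pm(X)$ arises from $Z^\pm$ by resampling each component independently with probability $t=2\varepsilon$, from the uniform distribution on $\{1-2\varepsilon<|x_i|\le1\}$. Keep this distribution fixed and let $t$ vary in $[0,1]$. The expected value of $f$ is then a polynomial $p_\pm(t)$ of degree at most $d$, with $|p_\pm|\le M$ and $p_\pm(0)=\pm M$.

Markov's inequality for polynomials gives $|p_\pm'|\le2d^2M$ on $[0,1]$, so that $\pm p_\pm(2\varepsilon)\ge M/2$. Therefore $\langle w\rangle\ge\varepsilon M$. The estimators $\pm M$ have distance $2M\le16d^2\langle w\rangle$.

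*Degree three.* For $y,z\in[-1,1]^N$ with component averages $\bar y,\bar z$, and for $v\in[-1,1]$, let

$$f(y,z,v):=\bar y\bar z+\frac{\varepsilon v}N\sum_k(1-y_k^2),\qquad\varepsilon:=\tfrac1{24}.$$

As $f(y,-z,-v)=-f(y,z,v)$, we have $\langle f\rangle=0$, and it suffices to compare the gaps of $f$. With $T$ uniform on $[-1,1]$, the coupling $(Te,-Te,2|T|-1)$ gives $\operatorname{gap}_{\rm sep}(f)\ge\frac13+\frac\varepsilon6$.

For $|a|\le1$ and $t\in\mathbb R$, we have $at-\varepsilon(1-a^2)\ge-\psi(t)$, where $\psi(t):=|t|+\varepsilon\mathbf 1_{|t|<2\varepsilon}$. For every $\lambda\in[-1,1]^N$, it follows that

$$f(y,z,v)\ge\frac1N\lambda^\top y-\frac1N\sum_k\psi(\bar z-\lambda_k).$$

By the Glivenko–Cantelli theorem, the last average is at most $\frac12(1+\bar z^2)+2\varepsilon^2+\eta(\lambda)$ for all $z$, where the mean of $\eta$ over $\lambda$ tends to zero as $N\to\infty$. Using $z_kz_l\le1-|z_k-z_l|$, we obtain the convex underestimator

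$$\frac1N\lambda^\top y-1+\frac1{2N^2}\sum_{k,l}|z_k-z_l|-2\varepsilon^2-\eta(\lambda).$$

Choosing $\lambda=y$ at each point and averaging gives $\operatorname{gap}_{\rm vex}(f)\le\frac13+2\varepsilon^2+o(1)$. Thus $C_3\ge98/97$.

*Degree at least four.* Let $m:=\lfloor d/4\rfloor+1$, and define the polynomial $K$ of degree $2(m-1)$ by

$$K(\sin^2\theta)=\Big(\frac{\sin m\theta}{m\sin\theta}\Big)^4.$$

Let $v(x)\in[0,1]$ be the empirical variance of $x_1,\dots,x_n$, and let $f:=K\circ v$. Then $\deg f\le d$ and $f=1$ on the diagonal. As $v(X)\to\frac13$ in probability for $n\to\infty$, applying (1) to $-f$ and the coupling $Te$ gives

$$\operatorname{vol}_{\rm sep}(f)\ge1-\langle f\rangle\ge1-9/m^4-o(1)\ge\tfrac7{16}-o(1).$$

Given $x\in B$ and $t\ge0$, let $r:=\lfloor2nt\rfloor+1$. If $r>n/2$, set $A_{x,t}:=1$. Otherwise, let $I_+$ and $I_-$ be disjoint index sets of the $r$ largest and the $r$ smallest components of $x$, and set

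$$A_{x,t}(y):=\frac1r\sum_{i\in I_+}(1-y_i)+\frac1r\sum_{i\in I_-}(1+y_i).$$

If $A_{x,t}(y)<1$, the averages of $y$ over $I_+$ and $I_-$ differ by more than one, which forces $v(y)>r/(2n)>t$. Thus $A_{x,t}$ is an affine overestimator of the indicator function of $\{v\le t\}$ on $B$. For $r\le n/2$, the means of uniform order statistics give $\mathbb EA_{X,t}(X)=2(r+1)/(n+1)$. In both cases, therefore, $\mathbb EA_{X,t}(X)\le4t+4/n$.

Let $\tau$ be a random variable with $\mathbb P(\tau\ge t)=\min\{1,(m^2t)^{-2}\}$. This probability is at least $K(t)$ on $[0,1]$, and $\mathbb E\tau=2/m^2$. The affine function $\mathbb EA_{x,\tau}$ hence overestimates $f$ for every $x$. As $f\ge0$, we obtain

$$\operatorname{vol}_{\rm conv}(f)\le\langle\operatorname{cav}f\rangle\le8/m^2+4/n.$$

Thus $C_d\ge7m^2/128\ge d^2/300$. □

## 4 Random Complete Instances

The examples in Theorem 4 are not typical. Fix $d\ge2$ and let $f=\sum_{|\alpha|\le d}c_\alpha x^\alpha$, where the $c_\alpha$ are independent copies of a fixed centered sub-Gaussian random variable of positive variance. This includes normal coefficients and the uniform coefficients used in [6]. Define

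$$\Gamma(q):=\int_q^1\sqrt{d(d-1)\,t^{d-2}(1-t)}\,\mathrm dt,\qquad\rho_d:=\frac{\Gamma(1/3)}{\sqrt d\,\mu_d},$$

where $\mu_d:=1/(d+1)$ for even $d$ and $\mu_d:=1/\sqrt{d(d+2)}$ for odd $d$. Numerically, $\rho_2>1.08$, $\rho_3>1.52$, and $\rho_4>1.88$. In general, substituting $u=t^{d/2}$ and using $1-u^{2/d}\ge\frac2d(1-u)$ gives

$$\rho_d\ge\sqrt{d(d+2)(d-1)}\,\Big(\frac2d\Big)^{3/2}\int_{1/3}^1\sqrt{1-u}\,\mathrm du\ge\frac{16}{9\sqrt3}>1 .$$

**Theorem 5** *For every $\varepsilon>0$, the following hold with probability tending to one as $n\to\infty$.*

*(a) Problem (P) has a feasible solution $g$ such that $\operatorname{gap}_{\rm vex}(f)\ge(\rho_d-\varepsilon)\langle f-g\rangle$, and $g>\operatorname{vex}f$ outside a subset of $B$ of relative volume at most $\varepsilon$.*

*(b) We have*

$$\frac{d-1}{160}-\varepsilon\ \le\ \frac{\operatorname{gap}_{\rm vex}(f)}{\operatorname{gap}_{\rm P}(f)}\ \le\ \frac{\operatorname{gap}_{\rm vex}(f)}{\operatorname{gap}_{\rm sep}(f)}\ \le\ d+1+\varepsilon .$$

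The rest of this section contains the proof. We write "w.h.p." for "with probability tending to one", and set $q(x):=\|x\|^2/n$.

A *fine grid* consists of the points of $B$ whose components are multiples of $n^{-C}$, for a large integer $C=C(d)$. It has $\exp(O(n\log n))$ points. For all random polynomials below, the expected sum of the absolute coefficients is polynomial in $n$. The maximal change of their values and Hessians under rounding to the grid therefore has expectation $o(1)$.

### 4.1 Bounds for Gaussian Forms

We first study the form

$$H(x):=n^{-(d-1)/2}\sum_{|\alpha|=d}\sqrt{d!/\alpha!}\;\gamma_\alpha x^\alpha$$

with independent standard normal $\gamma_\alpha$. Its covariance is $\mathbb EH(x)H(y)=n\,(x^\top y/n)^d$.

We use two standard facts on centered Gaussian processes [5, 23]. By the Sudakov–Fernique inequality, larger mean squared increments give a larger expected supremum. If all variances are at most $\sigma^2$, the supremum exceeds its mean by $t$ with probability at most $\exp(-t^2/(2\sigma^2))$.

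If $q(x)=q(y)=q$, then $\mathbb E(H(x)-H(y))^2\le dq^{d-1}\|x-y\|^2$. Hence every non-empty subset $T$ of this sphere satisfies

$$\mathbb E\sup_T(-H)\le\sqrt{dq^{d-1}}\;\mathbb E\sup_{x\in T}G^\top x,\tag{4}$$

where $G$ is a standard normal vector. In particular, $M:=\max_{q(x)\le1}|H(x)|$ satisfies $\mathbb EM^2=O(n^2)$. Kellogg's inequality [9] states that $\|\nabla P\|\le d\max|P|$ on the unit ball, for every form $P$ of degree $d$. Thus $H$ is Lipschitz on $B$ with constant $dM/\sqrt n$.

**Lemma 2** *W.h.p., all $x\in B$ satisfy $H(x)\ge-\sqrt d\sum_i|x_i|^d-o(n)$. If $d\ge4$ and $r:=\lfloor d/4\rfloor$, they also satisfy $H(x)\ge-4\sum_ix_i^{2r}-o(n)$.*

*Proof* By (4) and concentration, w.h.p. $-H\le\sqrt d\,n+o(n)$ on the sphere $q=1$. The first claim follows by homogeneity and from $n\,q(x)^{d/2}\le\sum_i|x_i|^d$.

For a vertex $b$ and $q\in\{\frac1n,\frac2n,\dots,1\}$, let $T$ consist of all $x\in B$ with $q(x)=q$ and $b_ix_i\ge0$ for all $i$. On $T$ we have $\|x-b\|^2\le(1-q)n$. Thus (4) gives $\mathbb E\sup_T(-H)\le n\sqrt{dq^{d-1}(1-q)}$, and the supremum exceeds its mean by $2nq^{d/2}$ with probability at most $\exp(-2n)$. By a union bound, w.h.p. on all these sets,

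$$-H\le nq^{(d-1)/2}\big(\sqrt{d(1-q)}+2\big)\le4nq^r .$$

Here we used $\frac{d-1}2-r\ge\frac d8$ and $q^{d/8}\sqrt{d(1-q)}\le2$. Any $x\in B$ can be scaled down to one of these spheres, or to the origin, by moving a distance of at most one. This changes $H$ by $o(n)$. Finally, $n\,q(x)^r\le\sum_ix_i^{2r}$. □

We next bound the convex envelope from above. The uniform Hessian estimate (5) below follows Subag [21] and its adaptation to faces of the cube by Sellke [19]. We combine it with a maximum principle.

**Lemma 3** *Uniformly in $x\in B$, we have $\mathbb E\operatorname{vex}H(x)\le-n\Gamma(q(x))+o(n)$. If $n$ is large and at least half of the components of $x$ lie in $[-\frac23,\frac23]$, then also $\mathbb E\operatorname{vex}H(x)\le-n/20$.*

*Proof* Fix $\varepsilon\in(0,1)$. Let $\lambda_2(y,S)$ be the second smallest eigenvalue of the principal submatrix of $\nabla^2H(y)$ indexed by $S$. We claim that w.h.p., for all $y\in B$ and all $S$ with $|S|\ge\varepsilon n$,

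$$\lambda_2(y,S)\le-2\sqrt{d(d-1)\,q(y)^{d-2}\,|S|/n}+\varepsilon .\tag{5}$$

For fixed $y$ and $S$, restrict the Hessian to a subspace of $\mathbb R^S\cap y^\perp$ of dimension $N=|S|-1$. Differentiating the covariance of $H$ shows that the restriction is $\sqrt{d(d-1)q(y)^{d-2}/n}$ times a matrix from the Gaussian orthogonal ensemble with off-diagonal variance one. For every $\eta>0$, such a matrix has at least two eigenvalues below $-(2-\eta)\sqrt N$, except with probability $\exp(-\Omega(N^2))$, by the large deviation principle in [3]. Interlacing and a union bound give (5), with $\varepsilon/2$ as its last term, for all such $S$ and all points of a fine grid. The claim follows by rounding to the grid.

Assume (5), and let $\ell\le H$ be affine. Let $y$ be a minimizer over $B$ of

$$\Psi(x):=H(x)-\ell(x)-n\Gamma(q(x))-\varepsilon\|x\|^2 .$$

Suppose that $q:=q(y)<1-\varepsilon$. The set $S:=\{i:|y_i|<1\}$ has at least $(1-q)n$ elements. By (5), some unit vector $v\in\mathbb R^S\cap y^\perp$ satisfies $v^\top\nabla^2H(y)v\le2\Gamma'(q)+\varepsilon$. For small $t$, the points $y\pm tv$ lie in $B$ and have $q(y\pm tv)=q+t^2/n$. Hence

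$$\Psi(y+tv)+\Psi(y-tv)-2\Psi(y)\le-\varepsilon t^2+o(t^2),$$

contradicting minimality. Thus $q(y)\ge1-\varepsilon$, and $\Psi\ge\Psi(y)\ge-n(\Gamma(1-\varepsilon)+\varepsilon)$ on $B$. Taking the supremum over $\ell$ yields

$$\operatorname{vex}H(x)\le H(x)-n\Gamma(q(x))+n\big(\Gamma(1-\varepsilon)+\varepsilon\big).$$

Since $\mathbb EM^2=O(n^2)$, the exceptional event contributes $o(n)$ to the expectation. The first claim follows by letting $\varepsilon\to0$.

For the second claim, write $x=(x',x'')$, where $x'$ consists of $m:=\lfloor n/2\rfloor$ components in $[-\frac23,\frac23]$. By convexity,

$$\operatorname{vex}H(x)\le\tfrac13\operatorname{vex}H(0,x'')+\tfrac23H(\tfrac32x',x''),$$

and the last term has mean zero. As $x''$ is a convex combination of sign vectors $w$, it suffices to show $\mathbb E\operatorname{vex}H(0,w)\le-0.15n$ for each of them. We have

$$\operatorname{vex}H(0,w)\le\min_{\sigma\in\{-1,1\}^m}W(\sigma),\qquad W(\sigma):=\tfrac12\big(H(\sigma,w)+H(-\sigma,w)\big).$$

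The covariance of $W(\sigma)$ and $W(\sigma')$ is $\frac n2(R_+^d+R_-^d)$, where $R_\pm:=(n-m\pm\sigma^\top\sigma')/n\in[0,1]$. If $|\sigma^\top\sigma'|\le m/2$, then $R_+^d+R_-^d\le\frac58+o(1)$, and hence $\mathbb E(W(\sigma)-W(\sigma'))^2\ge(\frac38-o(1))n$.

By Hoeffding's inequality, greedy selection gives at least $\frac12\exp(m/8)$ sign vectors that satisfy this condition pairwise. Sudakov–Fernique comparison with independent normal variables yields

$$\mathbb E\min_\sigma W(\sigma)\le-\Big(\sqrt{\tfrac38\cdot\tfrac1{16}}-o(1)\Big)n,$$

which is below $-0.15n$ for large $n$. □

### 4.2 General Coefficients

We may assume that the $c_\alpha$ have variance one. Let $\nu:=\sqrt{d!}\,n^{-(d-1)/2}$, and let $F$ consist of the multilinear terms of degree $d$ in $\nu f$. Let $F^\circ$ be the multilinear part of $H$, which is $F$ with normal coefficients.

Both $\nu f-F$ and $H-F^\circ$ have $O(n^{d-1})$ terms. Their values on $B$ are therefore sub-Gaussian with bounded parameter. Taking maxima over a fine grid gives

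$$\mathbb E\max_B|\nu f-F|+\mathbb E\max_B|H-F^\circ|=O(\sqrt{n\log n}).\tag{6}$$

To pass from $F^\circ$ to $F$, we use Lindeberg's replacement method [12] as in Chatterjee [7].

**Lemma 4** *Let $k\le\lceil\log n\rceil$, let $T\subseteq B^k$ be non-empty, and let $a\colon T\to\mathbb R$ be bounded. Define*

$$Z:=\sup_{y\in T}\Big(a(y)-\frac1k\sum_{j=1}^kF(y^j)\Big),$$

*and define $Z^\circ$ in the same way from $F^\circ$. Then $Z$ and $Z^\circ$ have variance at most $n$, and $|\mathbb EZ-\mathbb EZ^\circ|=o(n)$ uniformly in $T$ and $a$.*

*Proof* Changing one coefficient $c_\alpha$ by $t$ changes $Z$ by at most $\nu|t|$. The Efron–Stein inequality [5] thus bounds the variance by $\binom nd\nu^2\le n$.

Round all $y^j$ to a fine grid, and replace $a$ by its supremum over the points with the same rounding. Then $Z$ becomes a maximum of $\exp(O(n\log^2n))$ affine functions $L$ of the coefficients. Replacing this maximum by $\beta^{-1}\log\sum_L\exp(\beta L)$ causes an error of $O(n\log^2n/\beta)$. The third derivative of the new function in any one coefficient is at most $8\beta^2\nu^3$ in absolute value.

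Now replace the coefficients by normal ones, one at a time. As the first two moments agree, Taylor's formula bounds the total change of the expectation by $O(n^d\beta^2\nu^3)=O(\beta^2\sqrt n)$. Choose $\beta=n^{1/6}$. □

*Proof of Theorem 5* We begin with the envelope. Let $k:=\lceil\log n\rceil$ and

$$V(x):=\min\Big\{\frac1k\sum_jF(y^j):\ y^j\in B,\ \frac1k\sum_jy^j=x\Big\}\ \ge\ \operatorname{vex}F(x).$$

Define $V^\circ$ analogously from $F^\circ$.

For fixed $H$, draw $k$ independent points from a distribution with mean $x$ that attains $\operatorname{vex}H(x)$. Their average has expected $\ell_1$-distance at most $n/\sqrt k$ from $x$. For each $i$, move their $i$-th components in a common direction inside $[-1,1]$ until the average is $x_i$. The mean squared Euclidean displacement is then at most $2n/\sqrt k$. By the Lipschitz bound, the expected average of $H$ changes by $O(Mk^{-1/4})$. Together with (6) and Lemma 4, this gives, uniformly in $x$,

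$$\mathbb EV(x)\le\mathbb EV^\circ(x)+o(n)\le\mathbb E\operatorname{vex}H(x)+o(n).$$

Lemma 4 also gives $\mathbb E\langle|V-\mathbb EV|\rangle\le\sqrt n$. Moreover, $q(X)\to\frac13$ in probability, and w.h.p. at least half of the components of $X$ lie in $[-\frac23,\frac23]$. As $\langle F\rangle=0$, Lemma 3 and (6) imply that w.h.p.

$$\operatorname{gap}_{\rm vex}(\nu f)\ge\big(\max\{\Gamma(\tfrac13),\tfrac1{20}\}-o(1)\big)n,\tag{7}$$

and that $\operatorname{vex}(\nu f)\le-(\Gamma(\frac13)-o(1))n$ outside a set of relative volume $o(1)$.

We turn to the separable side. By (6) and Lemma 4 with $k=1$, both bounds of Lemma 2 hold w.h.p. for $\nu f$. For even $d$, let $p(t):=t^d$. For odd $d$, let

$$p(t):=\tfrac12\big(\theta t^{d+1}+\theta^{-1}t^{d-1}\big),\qquad\theta:=\sqrt{(d+2)/d},$$

which for $d=3$ is the choice made in [6, Theorem 5]. In both cases, $p$ has degree $\bar d$, satisfies $p(t)\ge|t|^d$, and has average $\mu_d$ on $[-1,1]$. Hence

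$$\nu g(x):=-\sqrt d\,\sum_ip(x_i)-o(n),$$

with a suitable constant term, defines w.h.p. a feasible solution of (P). We have $\nu\langle f-g\rangle=(\sqrt d\,\mu_d+o(1))n$. By the law of large numbers, $\nu g=-(\sqrt d\,\mu_d+o(1))n$ outside a set of relative volume $o(1)$. Since $\rho_d>1$, this proves (a).

For $d\ge4$, the second bound of Lemma 2 gives

$$\operatorname{gap}_{\rm P}(\nu f)\le\frac{4n}{2r+1}+o(n)\le\frac{8n}{d-1}+o(n).$$

Together with (7), this proves the first inequality of (b). For $d<4$, it follows from (a). The second inequality holds by definition. For the third, apply Lemma 1 to $F$. By (6), the gaps of $F$ and $\nu f$ differ by $o(n)$, which is negligible by (7). □

The proof also covers any fixed box $[-R,R]^n$. After rescaling the box and dividing by $R^d$, only the terms of degree below $d$ change, by constant factors, and these terms are absorbed in (6).

## 5 Conclusions and Future Directions

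Measured by the average gap, separability need not be a concession. Separable underestimators match or beat the convex envelope for all multilinear polynomials, and they beat it strictly for large random complete polynomials of every fixed degree $d\ge2$. For two-sided enclosures of arbitrary polynomials, their worst loss is of order $d^2$, whatever the dimension.

Two questions remain open. Theorem 2 does not bound the degree needed to beat the envelope of a given multilinear polynomial. Theorem 5 provides underestimators that are valid with high probability, but for $d\ge3$ we have no efficient way to certify their validity on a given instance. Progress on either question would help to carry these gains over to branch-and-bound algorithms.
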